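\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\ang}{ang}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Full large deviations for linear regions]
{Full large deviations for linear-region growth in random piecewise-linear networks of any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

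\begin{abstract}
We prove a full large-deviation principle in depth for the number \(N_n\) of activation regions of a network with \(n\) i.i.d.\ piecewise-linear layers, in every dimension. It covers fixed-width ReLU networks at He initialization, Gaussian hard-tanh networks, and arbitrarily small uniform perturbations of the multidimensional tent map. The rate function is the Legendre transform of the pressure introduced by \"Ozkan and Hirsch, so their exponential upper bounds are sharp for these networks. The main step is an exactness theorem: at every real order, the moments of \(N_n\) have the same exponential growth as those of the largest mean volume expansion of the network. Matching lower bounds then follow from a single bridge between two phases, ordered by decreasing dimension. Some assumption on the layers is necessary. We give two continuous piecewise-affine maps of a rectangle whose random compositions have region counts that satisfy no large-deviation principle.
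\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A network with piecewise-linear activations cuts its input space into convex cells and is affine on each of them. The number of cells is a common measure of expressivity \cite{Raghu}, and folding constructions make it exponential in the depth \cite{Montufar,Telgarsky}. For random parameters, most rigorous results concern the mean, which under standard initializations lies far below the worst case \cite{HR1,HR2,Goujon,OH2}. The mean does not determine how probable a prescribed exponential growth rate is.

\"Ozkan and Hirsch \cite{OH} posed this as a large-deviation problem for compositions of i.i.d.\ layers. Region counts are submultiplicative. From this they obtained, in every dimension, a pressure \(\Lambda\) and exponential upper bounds for both tails. Their lower bounds concern scalar tent maps, count only a certified subfamily of the branches, and are not shown to match. They identified the missing ingredient as a theorem showing that a lower count which can be concatenated is asymptotically exact on the scale of rare events.

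The present paper supplies such a count, in all dimensions, for layers with noisy biases and for layers with isotropic weights. The count is a volume. For \(0\le k\le d\), let \(V_n^{(k)}\) be the mean factor by which the first \(n\) layers expand \(k\)-dimensional volume. One cell can carry only a bounded amount of volume, so each \(V_n^{(k)}\) certifies a proportional number of regions. We prove that nothing is lost:
\[
\Lambda(q)=\lim_{n\to\infty}\frac1n\log\E\Big[\big(\max_k V_n^{(k)}\big)^q\Big]
\qquad\text{for every }q\in\R .
\]
Under a mixing condition, which is not needed for isotropic weights, we deduce the full large-deviation principle (LDP) for \(n^{-1}\log N_n\).

The pressure can have corners, so the LDP does not follow from the G\"artner--Ellis theorem. At a corner, two different growth mechanisms must be run one after the other. The volume formula assigns a dimension to each mechanism. A phase that produces many large \(k\)-dimensional pieces can feed any phase that needs pieces of dimension at most \(k\). Hence any two mechanisms can be joined in at least one order, and this suffices to make the rate function convex.

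Other LDPs for neural networks mostly describe outputs in the wide limit; see \cite{Macci} and its references. Limit theorems in depth for the activation of a single input appear in \cite{Kogler}. Closer in structure is Sert's LDP for random matrix products under a Zariski density assumption \cite{Sert}, which also has to overcome a lack of supermultiplicativity.

The link between complexity and volume comes from smooth dynamics. For \(C^\infty\) maps, topological entropy is a volume growth rate \cite{Yomdin,Kozlovski}; see \cite{KiferYomdin} for random maps. For piecewise-affine maps this fails. The general upper bounds involve a supremum of Jacobians and an additional multiplicity entropy \cite{Buzzi,KR}. Our covering estimate is an averaged form of the arguments in \cite{Ruelle,Buzzi,KR}. Measuring complexity by the volume of a graph goes back to Gromov \cite{Gromov}, and the idea of inserting bridge layers between blocks is taken from \cite{OH}. The new steps are the exactness at all moment orders and the ordering of phases by dimension.

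Our results concern counts on the whole input space. They do not treat counts along a fixed line, unbounded ReLU layers with nonzero biases, or the scalar tent laws of \cite{OH}, which have no bias noise. We also show that the hypotheses of the higher-dimensional theorems in \cite{OH} do not by themselves imply an LDP.

Section~\ref{sec:model} presents the models and the theorems. Section~\ref{sec:abstract} derives the volume formula and the LDP from three abstract properties. Sections~\ref{sec:bounded} and~\ref{sec:isotropic} verify these properties for the two classes of layers. Section~\ref{sec:counter} contains the counterexample.

\section{Model and main results}\label{sec:model}

Section~\ref{subsec:model} defines the layers and the observables. Sections~\ref{subsec:volume}, \ref{subsec:ldp} and~\ref{subsec:fail} state the volume formula, the LDP and the counterexample.

\subsection{Model}\label{subsec:model}

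Fix \(d\ge1\). Let \(\Phi_1,\Phi_2,\dots\) be i.i.d.\ layers from one of the two classes below, and put \(F_n:=\Phi_n\circ\cdots\circ\Phi_1\). Scalar activations act coordinatewise.

\subsubsection{Bounded layers}

Let \(\phi:\R\to\R\) be bounded, nonconstant, continuous and piecewise linear, and let \(K\) be the cube \(\phi(\R)^d\). A \emph{bounded layer} is the self-map
\[
\Phi(x)=\phi\big(\Theta(x)+b\big)
\]
of \(K\). Here \(b\in\R^d\) is a random bias, and \(\Theta:\R^d\to\R^d\) is a ReLU network of fixed architecture with random or deterministic parameters. It may have no hidden layer, in which case it is affine. We allow two types of activation.
\begin{itemize}
\item \emph{Saturating:} \(\phi\) has finitely many kinks, and \(J\) is a bounded open interval containing them. Examples are the hard tanh and the hat \((1-|u-1|)_+\).
\item \emph{Periodic:} \(\phi\) is periodic with finitely many kinks per period, and \(J\) is an open interval whose length is a period. An example is the sawtooth \(\operatorname{dist}(u,2\mathbb Z)\). Here we require \(\Theta(K)+b\) to lie in a deterministic bounded set.
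\end{itemize}
Set \(U:=J^d\), and let \(H_t:=\Theta_t\circ F_{t-1}+b_t\), so that \(F_t=\phi\circ H_t\). We always assume the following noise condition.
\begin{itemize}
\item[(A1)] The Lipschitz constant \(\lambda\) of \(\Theta\) on \(K\) satisfies \(\E\lambda^d<\infty\). Given the parameters of \(\Theta\), the bias \(b\) has a density bounded by \(C_0\prod_{i}(1+u_i^2)^{-1}\), where \(C_0\) is deterministic.
\end{itemize}
Independent Gaussian or uniform biases of any positive variance meet the density bound.

\subsubsection{Isotropic layers}

Fix \(\alpha\in[-1,1)\) and let \(\sigma(u):=\max\{u,\alpha u\}\). An \emph{isotropic layer} is the self-map \(\Phi(x)=\sigma(Wx)\) of \(\R^d\), where \(W\) is an almost surely invertible random matrix such that \(WO\) has the law of \(W\) for every orthogonal \(O\). No moment condition is imposed. This class contains ReLU and leaky ReLU networks of width \(d\) at the initialization of He et al.\ \cite{He}, that is, with i.i.d.\ centered Gaussian weights and zero biases.

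\subsubsection{Region counts and pressure}

The kinks of an activation divide \(\R\) into intervals, and we assign each kink to the interval on its left. The \emph{pattern} of an input records, for each unit, the interval containing its preactivation. Let \(N_n\) be the number of patterns that the first \(n\) layers take on \(K\), respectively on \(\R^d\). The inputs with a given pattern form a convex \emph{cell}, or activation region, on which \(F_1,\dots,F_n\) are affine.

For bounded layers we also consider the affine-cover count \(R_n\) of \cite{OH}. It is the least number of compact convex polytopes with union \(K\) on each of which \(F_n\) is affine. Clearly \(R_n\le N_n\). Both counts are Borel functions of the parameters by the Tarski--Seidenberg theorem; for \(R_n\), first fix the numbers of vertices.

Both counts are submultiplicative. This is immediate for \(N_n\) and is \cite[Lemma~3.5]{OH} for \(R_n\). By Fekete's lemma, as in \cite[Proposition~3.3]{OH}, the pressures
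\[
\Lambda(q):=\lim_{n\to\infty}n^{-1}\log\E[N_n^q],
\qquad
\Lambda_{\mathrm{cov}}(q):=\lim_{n\to\infty}n^{-1}\log\E[R_n^q]
\]
exist and are finite and convex on \(\R\). For \(q\ge0\) the limits are infima. Put \(X_n:=n^{-1}\log N_n\). By Kingman's theorem, \(X_n\) converges almost surely and in \(L^1\) to \(\chi:=\inf_n\E X_n\).

\subsection{A volume formula for the pressure}\label{subsec:volume}

For a matrix \(A\) with singular values \(s_1\ge\dots\ge s_d\), write \(\|\wedge^kA\|=s_1\cdots s_k\). For bounded layers and \(1\le k\le d\), define
\[
V_n^{(k)}:=\frac1{|U|}\int_U\big\|\wedge^kD(F_n\circ\phi)(z)\big\|\,dz .
\]
For the sawtooth this equals \(\int_K\|\wedge^kDF_n\|\). For a saturating activation, the faces of \(K\) may contribute as well.

For isotropic layers, volumes are replaced by solid angles. If \(G\) is a convex cone of dimension \(k\ge1\), let \(\ang_k(G)\) be the fraction of the unit sphere of \(\spn G\) that lies in \(G\). Put \(\ang_k(G):=0\) if \(G\) is empty or has smaller dimension. Define
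\[
V_n^{(k)}:=\int\sum_{S}\ang_k\big(F_n(S\cap E)\big)\,dE ,
\]
where \(S\) runs over the cells and \(dE\) is the invariant probability measure on \(k\)-dimensional subspaces. In both models, set
\[
V_n^{(0)}:=1,\qquad V_n:=\max_{0\le k\le d}V_n^{(k)} .
\]

\begin{theorem}[Volume formula]\label{thm:volume}
Consider bounded layers satisfying \textup{(A1)}, or isotropic layers. Then
\[
\Lambda(q)=\lim_{n\to\infty}n^{-1}\log\E[V_n^q]\qquad\text{for every }q\in\R,
\]
and \(n^{-1}\log V_n\to\chi\) in \(L^1\). For bounded layers, moreover, \(\Lambda_{\mathrm{cov}}=\Lambda\).
\end{theorem}

\begin{example}[Explicit pressures]\label{ex:explicit}
Let \(\Phi(x)=\phi(Wx+b)\) be a bounded layer with the sawtooth activation. Suppose that all singular values of \(W\) are at least one. Almost everywhere, \(D(F_n\circ\phi)\) is a product of the \(W_t\) and diagonal sign matrices. Hence \(V_n=\prod_{t\le n}|\det W_t|\), and
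\[
\Lambda(q)=\log\E|\det W|^q .
\]
If instead \(d=1\) and \(W\ne0\) may contract, then \(\Lambda(q)=\max\{0,\log\E|W|^q\}\) for \(q\ge0\). This function has a corner at a positive \(q\) when \(\E\log|W|<0\) and \(\Pp(|W|>1)>0\).
\end{example}

\begin{example}[Growth that no bias noise preserves]
The map \(\Theta(x,y)=\frac14(|x-y|,2\min\{x,y\})\) of \([0,1]^2\) is a variant of \cite[Example~1]{KR}. It is a contraction, yet its \(n\)-th iterate has \(2^n\) pieces on the segment \(x+y=1\). Let \(\phi\) be the clipping to \([0,1]\). Then \(V_n=1\) for all biases, so Theorem~\ref{thm:volume} fails for \(b=0\). For any noise satisfying (A1), however small, the theorem gives \(\Lambda\equiv0\). Every positive growth rate is then superexponentially unlikely.
\end{example}

\subsection{The full large-deviation principle}\label{subsec:ldp}

For bounded layers we need a mixing condition. It asks that a fixed number of layers can move any point to any position, with a Jacobian that is spread out.
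\begin{itemize}
\item[(A2)] There are \(r\ge1\) and \(c_0>0\) with the following property. For each \(x\in K\) there is a measurable \(p_x:U\times\R^{d\times d}\to[0,1]\) that vanishes for \(\|M\|>1/c_0\), satisfies \(\int p_x(z,M)\,dM\ge c_0\) for all \(z\in U\), and obeys
\[
\Pp\big(H_r\text{ is affine near }x,\ H_r(x)\in dz,\ DH_r(x)\in dM\big)\ge p_x(z,M)\,dz\,dM .
\]
\end{itemize}

\begin{theorem}[Full LDP in every dimension]\label{thm:ldp}
Consider bounded layers satisfying \textup{(A1)} and \textup{(A2)}, or isotropic layers. Let \(I(x):=\sup_{q\in\R}\{qx-\Lambda(q)\}\). Then, for every Borel set \(A\subseteq\R\),
\[
-\inf_{A^\circ}I\le\liminf_{n\to\infty}\frac1n\log\Pp(X_n\in A)
\le\limsup_{n\to\infty}\frac1n\log\Pp(X_n\in A)\le-\inf_{\overline A}I .
\]
If, in the bounded case, \(D\Phi(x)\) is almost surely invertible for almost every \(x\in K\), then \(n^{-1}\log R_n\) satisfies the same LDP.
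\end{theorem}

In particular, the exponents \(I_+(x)=\sup_{q\ge0}\{qx-\Lambda(q)\}\) and \(I_-(x)=\sup_{q\le0}\{qx-\Lambda(q)\}\) from \cite{OH} are the exact decay rates of the two tails, except possibly at the endpoints of \(\{I<\infty\}\). The extra hypothesis for \(R_n\) reflects the fact that a degenerate layer can erase earlier kinks. A single constant layer gives \(R_n=1\).

\begin{example}[Gaussian networks]
Let \(\phi\) be saturating and let all hidden widths of \(\Theta\), if any, be at least \(d\). Let all weights and biases be independent Gaussians with arbitrary means and positive variances. This includes the hard-tanh networks of \cite{Raghu} with input dimension equal to the width. It also includes arbitrarily small Gaussian perturbations of any given block of this shape.

Condition (A1) is clear, and (A2) holds with \(r=1\). Indeed, on a nonempty open set of hidden parameters, all hidden units are positive on \(K\), and the last hidden layer equals \((Gx+g,G'x+g')\) with \(\|G-\Id\|\le1/2\) and \(g,G',g'\) bounded. There,
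\[
H_1(x)=W'(Gx+g)+W''(G'x+g')+b .
\]
Condition on such hidden parameters and on a value of \(W''\) with \(\|W''\|\le1\). The map \((W',b)\mapsto(H_1(x),DH_1(x))\) is an affine bijection, and its coefficients and those of its inverse are uniformly bounded. So the image density is bounded below on \(U\times\{\|M\|\le1\}\), uniformly in \(x\).
\end{example}

\begin{example}[The perturbed tent map in dimension \(d\)]
Let \(\Phi(x)=\phi(Wx+b)\), where the entries of \(W-2\,\Id\) and of \(b\) are independent and uniform on \([-\varepsilon,\varepsilon]\), with \(0<\varepsilon\le1/d\). Let \(\phi\) be the sawtooth with \(J=(0,2)\), or the hat with \(J=(-\varepsilon/4,2+\varepsilon/4)\). Without noise, both give Telgarsky's map in each coordinate. Condition (A1) is clear.

To check (A2), use the maximum norm and restrict to weights whose entries are within \(\varepsilon/(4d)\) of those of \(2\,\Id\). Given the weights and \(z_{t-1}\), the point \(z_t:=H_t(x)\) has density \((2\varepsilon)^{-d}\) within distance \(3\varepsilon/4\) of \(2\phi(z_{t-1})\), or of \(2x\) if \(t=1\). Choose \(r\) so that \(r-1\) iterations of \(2\phi\) map every subinterval of \([0,2]\) of length \(\varepsilon/4\) onto \([0,2]\). For \(x\in K\) and \(z\in U\), there is then an orbit \(\bar z_1,\dots,\bar z_r\) of \(2\phi\) in \([0,2]^d\) that starts within \(\varepsilon/4\) of \(2x\) and ends within \(\varepsilon/4\) of \(z\).

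Keep only the paths with \(z_t\in(0,2)^d\) and \(|z_t-\bar z_t|\le\varepsilon/8\) for \(t<r\). Their contribution to the density of \(z_r\) at \(z\) lies between two positive constants. On these paths \(DH_r(x)=W_rM'\), where \(M'\) is determined by the path and the earlier weights, and \(M'\) and its inverse are bounded. Given the path and the earlier weights, \(W_r\) is uniform on a cube. Hence the contribution to the joint density of \((H_r(x),DH_r(x))\) is bounded, and a constant multiple of it serves as \(p_x\).

Thus Theorem~\ref{thm:ldp} applies. For the sawtooth, Example~\ref{ex:explicit} identifies \(I\) as the Cram\'er rate function of \(\log|\det W|\).
\end{example}

\subsection{Failure of the principle for general layers}\label{subsec:fail}

The upper bounds in \cite[Theorems~2.2 and~2.3]{OH} hold for all i.i.d.\ piecewise-affine self-maps of a polytope with boundedly many pieces. They concern \(R_n\) and the worst-line count \(L_n\), which is the largest number of affine pieces of \(F_n\) on a segment. In that generality no LDP holds.

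\begin{theorem}[A planar counterexample]\label{thm:counter}
There is a law supported on two continuous piecewise-affine self-maps of a rectangle for which neither \(n^{-1}\log R_n\) nor \(n^{-1}\log L_n\) satisfies an LDP at speed \(n\), with any rate function.
\end{theorem}

\section{An abstract volume principle}\label{sec:abstract}

This section contains the probabilistic part of the proofs. We first list three properties of a count and its volumes. We then show that two of them give the volume formula, and that all three give the LDP.

A \emph{word} \(w\) is a finite sequence of layers, listed in the order in which they act. We write \(F_w\), \(N(w)\), \(R(w)\), \(V^{(k)}(w)\) and \(V(w)\) for the associated objects. Random words have i.i.d.\ letters, and words with different names are independent. The symbols \(a,a_j\) denote single letters.

In this section, \(N\) may be any measurable count, and \(V^{(0)}=1,V^{(1)},\dots,V^{(d)}\) may be any nonnegative measurable functionals, with maximum \(V\). The following properties are to hold almost surely, for one constant \(B\ge1\).
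\begin{itemize}
\item[(P1)] \(1\le N(uv)\le N(u)N(v)\), \(N(a)\le B\), and \(V(u)\le BN(u)\).
\item[(P2)] For all \(\ell\ge1\) and \(\eta>0\) there are a constant \(C_{\ell,\eta}\) and a function \(\zeta\ge0\) on words of length \(\ell\), with mean at most \(\eta\), such that for all \(m\ge1\) and words \(w_j\) of length \(\ell\),
\[
\E\big[N(a_1w_1\cdots a_mw_m)\mid w_1,\dots,w_m\big]\le C_{\ell,\eta}\prod_{j=1}^m\big(BV(w_j)+\zeta(w_j)\big).
\]
\item[(P3)] \(N(u)\le BN(ua)\). Moreover, there is \(r\ge1\) such that, for a random word \(\beta\) of length \(r\) and all \(d\ge k\ge j\ge0\),
\[
\E\big[N(u\beta v)\mid u,v\big]\ge B^{-1}V^{(k)}(u)\,V^{(j)}(v).
\]
\end{itemize}
It is essential that \(B\) does not depend on the lengths of the words. Note that (P2) and (P3) involve only first moments.

\subsection{Exactness of the volumes}

For \(q>1\), a first-moment bound does not in itself control the \(q\)-th moment. The next proof applies (P2) to one factor of \(N^q\) and submultiplicativity to the remaining power \(N^{q-1}\).

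\begin{proposition}\label{prop:exact}
Under \textup{(P1)} and \textup{(P2)}, one has \(n^{-1}\log\E[V_n^q]\to\Lambda(q)\) for all \(q\in\R\), and \(n^{-1}\log V_n\to\chi\) in \(L^1\).
\end{proposition}

\begin{proof}
Let \(\widehat N:=N(a_1w_1\cdots a_mw_m)\), which has the law of \(N_{m(\ell+1)}\). In each case below we let \(m\to\infty\) and then \(\eta\downarrow0\), with \(\ell\) fixed. The case \(q=0\) is trivial.
\medskip

\noindent\(\boldsymbol{q\ge1}\). By (P1), \(\widehat N^{q}\le\widehat N\prod_j(BN(w_j))^{q-1}\). The product depends only on the \(w_j\), so (P2) and independence give
\[
\E[\widehat N^q]\le C_{\ell,\eta}\Big(B^{q-1}\,\E\big[(BV_\ell+\zeta)N_\ell^{q-1}\big]\Big)^m .
\]
Since \(N_\ell\le B^\ell\), the term containing \(\zeta\) vanishes as \(\eta\downarrow0\). By H\"older's inequality,
\[
e^{(\ell+1)\Lambda(q)}\le B^q\,\E[V_\ell N_\ell^{q-1}]\le B^q\,\E[V_\ell^q]^{1/q}\,\E[N_\ell^q]^{1-1/q}.
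\]
Now \(\E[N_\ell^q]=e^{\ell\Lambda(q)+o(\ell)}\), and therefore \(\E[V_\ell^q]\ge e^{\ell\Lambda(q)+o(\ell)}\). The reverse bound follows from \(V_\ell\le BN_\ell\).
\medskip

\noindent\(\boldsymbol{0<q<1}\). The conditional Jensen inequality and (P2) give
\[
\E[\widehat N^q]\le C_{\ell,\eta}^q\big(\E[(BV_\ell+\zeta)^q]\big)^m .
\]
The function \(t^q\) is Lipschitz on \([1,\infty)\), and \(V_\ell\ge1\). Hence
\[
e^{(\ell+1)\Lambda(q)}\le B^q\,\E[V_\ell^q]\le B^{2q}\,\E[N_\ell^q],
\]
which proves the claim.
\medskip

\noindent\(\boldsymbol{q<0}\). Now \(t^q\) is convex, decreasing, and Lipschitz on \([1,\infty)\). The last two displays hold with all inequalities reversed, and the claim follows again.
\medskip

Finally, the same argument for the logarithm gives \((\ell+1)\chi\le\log B+\E\log V_\ell\). So the nonnegative variable \(\log(BN_\ell)-\log V_\ell\) has mean \(o(\ell)\). This proves the convergence in \(L^1\).
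\end{proof}

\subsection{Matching lower bounds}

We use the following part of the G\"artner--Ellis theorem \cite[Theorem~2.3.6 and Lemma~2.3.9]{DZ}. If \(\Lambda\) exists and is finite on \(\R\), then the LDP upper bound with rate function \(I\) holds for all closed sets. Moreover, the local lower bound
\begin{equation}\label{eq:local}
\Pp(|X_n-x|<\varepsilon)\ge e^{-nI(x)+o(n)}\qquad\text{for every }\varepsilon>0
\end{equation}
holds at \(x=\Lambda'(p)\) whenever \(\Lambda\) is differentiable at \(p\).

\begin{proposition}\label{prop:ldp}
Under \textup{(P1)--(P3)}, the sequence \(X_n\) satisfies the LDP with rate function \(I\).
\end{proposition}

\begin{proof}
We must prove \eqref{eq:local} whenever \(I(x)<\infty\). This bound passes from points \(x_i\) to \(x\) if \(x_i\to x\) and \(I(x_i)\to I(x)\). The lower semicontinuous convex function \(I\) is continuous on the interval \(\{I<\infty\}\), and it has a subgradient at each point of the relative interior. By convex duality, we may therefore assume that, for some \(q\in\R\) and \(s\in[0,1]\),
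\[
x=sx_-+(1-s)x_+,\qquad x_\pm:=\Lambda'(q\pm).
\]
On \([x_-,x_+]\) one has \(I(y)=qy-\Lambda(q)\), so
\begin{equation}\label{eq:affine}
I(x)=sI(x_-)+(1-s)I(x_+).
\end{equation}
If \(p\) tends to \(q\) from one side through points of differentiability, then
\begin{equation}\label{eq:approx}
\Lambda'(p)\to x_\pm,\qquad I(\Lambda'(p))=p\Lambda'(p)-\Lambda(p)\to I(x_\pm).
\end{equation}

\noindent\emph{Step 1: blocks on which count and volume agree.}
Suppose that \(q>0\), and set
\[
\mathcal E_n(y,\varepsilon):=\{V_n\ge e^{n(y-\varepsilon)},\ N_n\le e^{n(y+\varepsilon)}\}.
\]
We claim that, for \(y=x_\pm\) and every \(\varepsilon>0\),
\begin{equation}\label{eq:efficient}
\Pp(\mathcal E_n(y,\varepsilon))\ge e^{-nI(y)+o(n)} .
\end{equation}
By \eqref{eq:approx}, it suffices to treat \(y=\Lambda'(p)\), where \(p>0\) is a point of differentiability. For \(h>0\), the bound \(V_n\le BN_n\) gives
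\[
\E\big[V_n^p;\mathcal E_n(y,\varepsilon)^c\big]
\le e^{nh(y-\varepsilon)}\E[V_n^{p-h}]+B^pe^{-nh(y+\varepsilon)}\E[N_n^{p+h}].
\]
By Proposition~\ref{prop:exact}, both terms have exponential rate \(\Lambda(p)-h\varepsilon+o(h)\), which is less than \(\Lambda(p)\) for small \(h\). The same proposition then yields \(\E[V_n^p;\mathcal E_n(y,\varepsilon)]=e^{n\Lambda(p)+o(n)}\). On this event \(V_n\le Be^{n(y+\varepsilon)}\), so its probability is at least \(e^{-n(I(y)+p\varepsilon)+o(n)}\). The events increase with \(\varepsilon\), and \eqref{eq:efficient} follows.
\medskip

\noindent\emph{Step 2: one bridge.}
Still assume \(q>0\). Write \(n=n_-+r+n_+\) with \(n_\pm\to\infty\) and \(n_-/n\to s\). Let \(u_\pm\) be random words of lengths \(n_\pm\). Choose deterministic indices \(k_\pm\), depending on \(n\), such that \(V=V^{(k_\pm)}\) on a part of \(\mathcal E_{n_\pm}(x_\pm,\varepsilon)\) of relative probability at least \(1/(d+1)\). Let \(\mathcal G\) be the event that both words lie in these parts. By \eqref{eq:affine} and \eqref{eq:efficient}, \(\Pp(\mathcal G)\ge e^{-nI(x)+o(n)}\).

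Put \(w:=u_-\beta u_+\) if \(k_-\ge k_+\), and \(w:=u_+\beta u_-\) otherwise. In both cases \(w\) is a random word of length \(n\). Let \(y_n:=n_-x_-+n_+x_+=nx+o(n)\). On \(\mathcal G\), properties (P1) and (P3) give
\[
N(w)\le B^re^{y_n+n\varepsilon},\qquad
\E[N(w)\mid u_-,u_+]\ge B^{-1}e^{y_n-n\varepsilon}.
\]
A variable with values in \([0,M]\) and mean at least \(\mu\) is at least \(\mu/2\) with probability at least \(\mu/(2M)\). Hence, for large \(n\),
\[
\Pp(|X_n-x|<2\varepsilon)\ge\tfrac12B^{-r-1}e^{-2n\varepsilon}\,\Pp(\mathcal G).
\]
Since \(\varepsilon\) is arbitrary, this proves \eqref{eq:local} for \(q>0\).
\medskip

\noindent\emph{Step 3: a sliding window.}
Suppose that \(q\le0\). By \eqref{eq:approx}, the bound \eqref{eq:local} holds at \(x_-\) and \(x_+\). Concatenate two words of lengths \(sn+o(n)\) and \((1-s)n+o(n)\), without a bridge. Submultiplicativity and \eqref{eq:affine} give
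\[
\Pp(X_n\le x+\varepsilon)\ge e^{-nI(x)+o(n)} .
\]
For \(p\ge0\) and every \(\ell\) we have \(\Lambda(p)\le\ell^{-1}\log\E[N_\ell^p]\). Hence \(x\le\Lambda'(0+)\le\inf_\ell\E X_\ell=\chi\), and so \(\Pp(X_n\ge x-\varepsilon)\to1\).

Take a random word of length \(2n\) and its \(n+1\) windows of \(n\) consecutive letters. Successive windows have the form \(aw\) and \(wa'\), and
\[
N(aw)\le BN(w)\le B^2N(wa').
\]
Thus one shift lowers the count by a factor of at most \(B^2\). Suppose that the first window has count at least \(e^{n(x-\varepsilon)}\) and the last has count at most \(e^{n(x+\varepsilon)}\). If \(e^{2n\varepsilon}\ge B^2\), then some window has a count between these two values. The first and last windows are independent, so a union bound gives
\[
(n+1)\,\Pp(|X_n-x|\le\varepsilon)\ge\Pp(X_n\ge x-\varepsilon)\,\Pp(X_n\le x+\varepsilon).
\]
This proves \eqref{eq:local} for \(q\le0\).
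\end{proof}

\section{Proofs of Theorems \ref{thm:volume} and \ref{thm:ldp} for bounded layers -- Coverings and the bridge lemma}\label{sec:bounded}

We verify (P1), (P2) and (P3) in this order, and then treat the affine-cover count. Constants \(C,c>0\) depend only on the model. Constants \(C_\ell\) may also depend on the block length \(\ell\).

\subsection{Graph volumes}

For a piecewise-affine map \(\Gamma\) on \(U\), put \(\Jac\Gamma:=\det(\Id+D\Gamma^\top D\Gamma)^{1/2}\). This is the volume element of the graph of \(\Gamma\).

\begin{lemma}\label{lem:graph}
Let \(G\) map \(K\) into \(K\) or \(K^2\), and let it be affine on each of \(M\) convex sets covering \(K\). Then \(\int_U\Jac(G\circ\phi)\le CM\).
\end{lemma}

\begin{proof}
The cube \(U\) splits into at most \(C\) boxes on which \(\phi\) is affine. So it is covered by at most \(CM\) convex sets on which \(G\circ\phi\) is affine. Over each of them, the graph lies in a \(d\)-dimensional affine subspace and has diameter at most \(C\). Its \(d\)-dimensional volume is therefore bounded by a constant.
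\end{proof}

Since \(\prod_i(1+s_i^2)^{1/2}\ge s_1\cdots s_k\), the lemma gives \(V(w)\le CR(w)\le CN(w)\). One layer has boundedly many patterns. Thus (P1) holds for both \(N\) and \(R\).

\subsection{An averaged covering estimate}

The noise in the bias plays two roles in the next lemma. It makes a small set unlikely to be cut, and it replaces the Jacobian at a given point by its average.

\begin{lemma}\label{lem:cover}
Under \textup{(A1)}, property \textup{(P2)} holds for \(N\), and hence for \(R\).
\end{lemma}

\begin{proof}
Partition \(K\) into grid cubes of side \(\delta\). For a word \(w\), the \emph{label} of \(x\in K\) consists of its pattern under \(w\) and the grid cube containing \(F_w(x)\). Let \(Y(Q;w)\) be the number of labels taken on a set \(Q\).

A label for the word \(ww'\) is determined by a label for \(w\), with terminal cube \(Q\) say, and one of the \(Y(Q;w')\) labels that \(w'\) takes on \(Q\). Integrating successively over \(a_m,\dots,a_1\) gives
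\begin{equation}\label{eq:labels}
\E\big[N(a_1w_1\cdots a_mw_m)\mid w_1,\dots,w_m\big]\le C\delta^{-d}\prod_{j=1}^m\max_Q\E_aY(Q;aw_j).
\end{equation}
Here \(Q\) runs over the grid cubes, and \(\E_a\) averages over the letter \(a=(\Theta,b)\) only.

Fix \(w\) of length \(\ell\), and let \(g:=F_w\circ\phi\). Let \(\mathcal Z=\R^d\) in the saturating case. In the periodic case, let \(\mathcal Z\) be a deterministic bounded open cube containing \(\Theta(K)+b\). A point \(z\in\mathcal Z\) determines the pattern of the output units of \(a\) and of all units of \(w\). Once the states of the earlier units are prescribed, the preactivation of a unit is an affine function of \(z\). Collect the hyperplanes on which a nonconstant function of this kind equals one of the finitely many relevant kinks. This is a family \(\mathcal H\) of at most \(C_\ell\) hyperplanes. By induction over the units, the pattern is constant and \(g\) is affine on each component of \(\mathcal Z\setminus\bigcup\mathcal H\).

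Fix a grid cube \(Q\) and \(x_0\in Q\). Put \(z:=\Theta(x_0)+b\) and \(\rho:=\lambda\delta\sqrt d\). Then \(\Theta(Q)+b\) lies in \(\mathcal Z\) and in the closed ball of radius \(\rho\) about \(z\).

Suppose that this ball misses \(\mathcal H\). Then only the hidden units of \(\Theta\) can change state on \(Q\), so there are at most \(C\) patterns. The image of \(Q\) lies in an ellipsoid with semiaxes \(\rho s_i(Dg(z))\). Such an ellipsoid meets at most \(C\prod_i(1+\rho s_i/\delta)\) grid cubes. Hence
\begin{equation}\label{eq:good}
Y(Q;aw)\le C(1+\lambda)^d\sum_{k=0}^d\|\wedge^kDg(z)\| .
\end{equation}

We set \(Dg:=0\) where \(g\) is not differentiable. As a function of any one coordinate, \(\|\wedge^kDg\|\) is either periodic, or constant on each of the two open half-lines beyond the kinks of \(\phi\). By the choice of \(J\), every nonnegative function \(f\) of this kind satisfies
\[
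\int_\R f(y+u)(1+u^2)^{-1}\,du\le C\int_Jf\qquad\text{for all }y\in\R .
\]
Applying this in each coordinate and using (A1), we get
\[
\E_a\big[\|\wedge^kDg(z)\|\mid\Theta\big]\le CV^{(k)}(w).
\]
So the right-hand side of \eqref{eq:good} has mean at most \(CV(w)\).

Given \(\Theta\), every projection of \(b\) onto a unit vector has density at most \(C\). To see this, integrate first over a coordinate in which the vector has modulus at least \(d^{-1/2}\). Thus the ball meets \(\mathcal H\) with conditional probability at most \(C_\ell\min\{1,\lambda\delta\}\). In that case we use the crude bound \(Y(Q;aw)\le C_\ell(1+\lambda)^d(1+\Lip g)^d\). Altogether, \(\E_aY(Q;aw)\le CV(w)+\zeta(w)\), where
\[
\zeta(w):=C_\ell(1+\Lip g)^d\;\E\big[(1+\lambda)^d\min\{1,\lambda\delta\}\big].
\]
Now \(\Lip g\) is at most \(C_\ell\) times a product of \(\ell\) independent copies of \(\lambda\), so it has a finite \(d\)-th moment. By dominated convergence, \(\E\zeta\to0\) as \(\delta\to0\). Choose \(\delta\) with \(\E\zeta\le\eta\) and apply \eqref{eq:labels}.
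\end{proof}

\subsection{The bridge lemma}

The next lemma is the point at which the order of the dimensions matters. We use the graph of the pair formed by the intermediate map and the final map. This graph retains the \(k-j\) expanded directions that the second block does not use.

\begin{lemma}\label{lem:bridge}
Assume \textup{(A2)}. Let \(u,v\) be fixed words, let \(\beta\) be a random word of length \(r\), and put \(\Gamma:=(F_u,F_{u\beta v})\circ\phi\). Then, for \(k\ge j\),
\[
\E\int_U\Jac\Gamma\ge c\,V^{(k)}(u)\,V^{(j)}(v).
\]
\end{lemma}

\begin{proof}
Let \(f:=F_u\circ\phi\) and \(g:=F_v\circ\phi\), and let \(H\) be the map \(H_r\) of the word \(\beta\). Then \(\Gamma=(f,g\circ H\circ f)\). Fix \(y\in U\) near which \(f\) is affine, and put \(x:=f(y)\) and \(A:=Df(y)\). Suppose that \(H\) is affine near \(x\) and that \(g\) is affine near \(z:=H(x)\). With \(M:=DH(x)\) and \(A':=Dg(z)\), the graph map has differential
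\[
\xi\mapsto(\xi,\ A\xi,\ A'MA\xi)\in\R^{3d}.
\]

Choose singular value decompositions \(Ae_i=s_iQ_i\) and \(A'P_i=s_i'e_i'\), where \((e_i)\), \((Q_i)\), \((P_i)\) and \((e_i')\) are orthonormal bases. Project \(\R^{3d}\) onto the following \(d\) orthonormal vectors: \(e_1',\dots,e_j'\) in the third factor, \(Q_{j+1},\dots,Q_k\) in the second, and \(e_{k+1},\dots,e_d\) in the first. In the basis \((e_i)\), the projected differential is block triangular. Its diagonal blocks are
\[
\big(s_h'\,P_h^\top MQ_i\,s_i\big)_{h,i\le j},\qquad\operatorname{diag}(s_{j+1},\dots,s_k),\qquad\Id_{d-k}.
\]
Orthogonal projection does not increase volume. With \(P:=(P_1,\dots,P_j)\) and \(Q:=(Q_1,\dots,Q_j)\), we obtain
\begin{equation}\label{eq:minor}
\Jac\Gamma(y)\ge\|\wedge^kA\|\;\|\wedge^jA'\|\;|\det(P^\top MQ)| ,
\end{equation}
where an empty determinant equals one.

By orthogonal invariance, the Lebesgue measure of
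\[
\{M:\|M\|\le1/c_0,\ |\det(P^\top MQ)|\le\tau\}
\]
does not depend on the frames \(P\) and \(Q\). It tends to zero with \(\tau\). Fix \(\tau>0\) such that it is at most \(c_0/2\) for every \(j\). Since \(p_x\le1\),
\[
\int p_x(z,M)\,|\det(P^\top MQ)|\,dM\ge\tau c_0/2
\]
for all \(x\), \(z\), \(P\) and \(Q\). In \eqref{eq:minor}, the frame \(Q\) depends only on \(y\), and \(P\) only on \(z\). Also, \(g\) is affine near almost every \(z\). Hence (A2) gives
\[
\E\Jac\Gamma(y)\ge\frac{\tau c_0}2\,\|\wedge^kDf(y)\|\int_U\|\wedge^jDg(z)\|\,dz .
\]
Integration over \(y\) completes the proof.
\end{proof}

\subsection{Affine-cover counts}

For \(R_n\) we must rule out that later layers cancel earlier kinks.

\begin{lemma}\label{lem:nocancel}
Assume \textup{(A1)}, and that \(D\Phi\) is almost surely invertible almost everywhere on \(K\). Then, almost surely, for all \(t\le n\), the pair \((F_t,F_n)\) is affine on each of at most \(CR_n\) compact convex polytopes covering \(K\).
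\end{lemma}

\begin{proof}
Condition on \(\Theta_1,\dots,\Theta_n\). A \emph{formal branch} is a choice, for each \(t\), of an invertible affine piece of \(\Theta_t\) and an invertible affine piece of \(\phi:\R^d\to K\). There are countably many formal branches. Along such a branch the composition takes the form
\[
A_0x+A_1b_1+\dots+A_nb_n+\gamma ,
\]
where the \(A_t\) are invertible, and neither they nor \(\gamma\) depend on the biases. The linear part of \(H_t\) along the branch is \(A_t^{-1}A_0\).

If two branches have different \((A_1,\dots,A_n)\), then their values at \(x=0\) differ for Lebesgue almost all biases. The biases have a joint conditional density. So, almost surely, any two branches that give the same affine map of \(x\) have the same matrices \(A_0,\dots,A_n\).

By invertibility, preimages of null sets under a layer are null. Hence the network follows a formal branch near almost every \(x\in K\). Take a minimal affine cover for \(F_n\). Its members have nonempty interior, since those with nonempty interior already cover \(K\). On each member, \(DH_t\) is almost everywhere constant by the previous paragraph. Since \(H_t\) is Lipschitz, it is affine there. Cutting along the kinks of \(\phi\) divides each member into at most \(C\) polytopes on which \(F_t=\phi\circ H_t\) is affine as well.
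\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:volume} and~\ref{thm:ldp} for bounded layers]
Both \(N\) and \(R\) satisfy (P1) and (P2), with the same volumes. Applying Proposition~\ref{prop:exact} to each of them proves Theorem~\ref{thm:volume}.

Assume (A2). Clearly \(N(u)\le N(ua)\). The pair \((F_u,F_{u\beta v})\) is affine on each cell of \(u\beta v\), so Lemmas~\ref{lem:graph} and~\ref{lem:bridge} give (P3) for \(N\). In the invertible case, Lemma~\ref{lem:nocancel} gives \(R(u)\le CR(ua)\). It also allows us to apply Lemma~\ref{lem:graph} to the same pair with \(M\le CR(u\beta v)\). Thus (P3) holds for \(R\) too. Proposition~\ref{prop:ldp} now proves Theorem~\ref{thm:ldp}.
\end{proof}

\section{Proofs of Theorems \ref{thm:volume} and \ref{thm:ldp} for isotropic layers -- Random rotations of cones}\label{sec:isotropic}

For isotropic layers, random rotations take the place of the bias noise. Property (P1) is immediate, because \(N(a)\le2^d\) and \(\ang_k\le1\). We derive (P2) and (P3) from one averaging identity.

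Replace each layer by \(x\mapsto O'\sigma(Wx)\), with an independent Haar orthogonal matrix \(O'\). The matrices \(W_1,W_2O_1',W_3O_2',\dots\) are again i.i.d.\ copies of \(W\), so the law of \((N_n,V_n)_{n\ge1}\) is unchanged. After this modification, a letter can be represented as
\begin{equation}\label{eq:rot}
F_a=O'\circ F_{\tilde a}\circ O ,
\end{equation}
where \(\tilde a\) is a letter, \(O\) and \(O'\) are Haar distributed, and all three are independent. Below, \(O\) always denotes a Haar orthogonal matrix.

\subsection{An averaging identity}

The following is a simple form of the spherical kinematic formula; compare \cite[Section~6.5]{SW}.

\begin{lemma}\label{lem:kin}
Let \(1\le k\le j\le d\). Let \(G\) and \(S\) be convex cones with \(\dim G\le j\) and \(\dim S\le d-j+k\), and let \(A\) be linear. If \(E_j\) is a uniform \(j\)-dimensional subspace, then
\[
\E\ang_k\big(A(OG\cap S)\big)=\ang_j(G)\;\E\ang_k\big(A(E_j\cap S)\big).
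\]
\end{lemma}

\begin{proof}
Fix a \(j\)-dimensional subspace \(E^0\supseteq G\), and condition on \(E_j:=OE^0\). Almost surely, \(E_j\cap\spn S\) has dimension at most \(k\). Both angles vanish unless \(A\) maps this space bijectively onto a \(k\)-dimensional space. In that case, \(X\mapsto\ang_k(A(X\cap S))\) defines a finite measure on the rays of \(E_j\). Given \(E_j\), the cone \(OG\) is uniformly rotated within \(E_j\), so it contains any given ray with probability \(\ang_j(G)\). Fubini's theorem proves the claim.
\end{proof}

Take \(j=k\) and sum over the cells \(S\) of a fixed word \(w\). For \(\dim G\le k\), this gives
\begin{equation}\label{eq:mult}
\E\sum_S\ang_k\big(F_w(OG\cap S)\big)=\ang_k(G)\,V^{(k)}(w).
\end{equation}

\subsection{Counting faces}

For a closed pointed polyhedral cone \(G\) and \(k\ge1\), let \(f_k(G)\) be the sum of \(\ang_k\) over its \(k\)-dimensional faces. Set \(f_0(G):=1\). The \emph{children} of \(G\) under a word \(w\) are the cones \(F_w(OG\cap\overline S)\), one for each cell \(S\) of \(w\) that meets \(OG\). They are closed and polyhedral. They are also pointed, because \(F_w(\overline S)\) lies in a rotated closed orthant.

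\begin{lemma}\label{lem:faces}
Let \(w\) have length at most \(\ell\), and put \(C_\ell:=2\cdot4^{\ell d}\). Then, for \(0\le k\le d\),
\[
\E\sum_{\text{children }G^*}f_k(G^*)\le V^{(k)}(w)f_k(G)+C_\ell\sum_{j>k}f_j(G).
\]
\end{lemma}

\begin{proof}
There are at most \(2^{\ell d}\) cells, and each closure has at most \(2^{\ell d}\) faces. The cone \(\{0\}\) has exactly one child, while every other pointed cone has \(f_1\ge1/2\). This settles the case \(k=0\).

Let \(k\ge1\). Let \(P:=OG\cap\overline S\), and let \(A\) be a linear map that agrees with \(F_w\) on \(\overline S\). Take \(y\) in a \(k\)-face of \(AP\). The polyhedron \(P\cap A^{-1}(y)\) contains no line, so it has a vertex. This vertex lies in the relative interior of a face \(P'\) of \(P\) on whose span \(A\) is injective, and \(AP'\) is contained in the given \(k\)-face. Hence, up to lower-dimensional sets, each \(k\)-face of \(AP\) is a union of \(k\)-dimensional images of \(k\)-faces of \(P\). Such an image lies in at most one \(k\)-face, so
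\[
f_k(AP)\le\sum_{P'\ k\text{-face of }P}\ang_k(AP').
\]

Each \(P'\) equals \(OG'\cap S'\), where \(G'\) is a face of \(G\), \(S'\) is a face of \(\overline S\), and the relative interiors of \(OG'\) and \(S'\) meet. Almost surely the spans are in general position. Thus \(j:=\dim G'\ge k\) and \(\dim S'=d-j+k\).

By Lemma~\ref{lem:kin}, a pair \((G',S')\) with \(j>k\) contributes at most \(\ang_j(G')\) in expectation. If \(j=k\), then \(S'=\overline S\) has full dimension. Its boundary lies in finitely many hyperplanes and almost surely contributes nothing. By \eqref{eq:mult}, these pairs contribute \(V^{(k)}(w)f_k(G)\) in total.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:volume} and~\ref{thm:ldp} for isotropic layers]
By Propositions~\ref{prop:exact} and~\ref{prop:ldp}, it remains to verify (P2) and (P3).

For (P2), fix \(\ell\), let \(\delta:=1/(dC_\ell)\), and put \(\Xi(G):=\sum_{k=0}^d\delta^{-k}f_k(G)\ge1\). By Lemma~\ref{lem:faces}, the expected sum of \(\Xi\) over the children of \(G\) is at most
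\[
\big(V(w)+dC_\ell\delta\big)\,\Xi(G)\le2V(w)\,\Xi(G).
\]
By \eqref{eq:rot}, the word \(a_1w_1\cdots a_mw_m\) consists of the \(2m\) blocks \(\tilde a_1,w_1,\dots,\tilde a_m,w_m\), each preceded by an independent Haar rotation. Start from the \(2^d\) closed orthants and form children block by block. By induction, each input has a line of descent whose cells spell out its pattern and whose cones contain its successive images. So the number of patterns is at most the sum of \(\Xi\) over the last generation. Since \(V(\tilde a_j)\le2^d\), property (P2) holds with \(\zeta=0\) and \(B=2^{d+2}\).

For (P3), take \(r=1\). We have \(N(u)\le N(ua)\). Also \(N(uav)\ge N(u)\ge V^{(k)}(u)\), which is the case \(j=0\). Let \(k\ge j\ge1\). Choose a \(k\)-dimensional subspace \(E\) with
\[
\sum_S\ang_k\big(F_u(S\cap E)\big)\ge V^{(k)}(u).
\]
The angle of a \(k\)-dimensional cone is the mean angle of its sections by \(j\)-dimensional subspaces of its span. So each \(F_u(S\cap E)\) of positive angle contains a \(j\)-dimensional convex cone \(G_S\) with \(\ang_j(G_S)\ge\ang_k(F_u(S\cap E))\). Using \eqref{eq:rot}, consider the cones
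\[
F_v\big(O'F_{\tilde a}(OG_S\cap S')\cap S''\big),
\]
where \(S'\) is a cell of \(\tilde a\) and \(S''\) is a cell of \(v\). The nonempty ones belong to distinct patterns of \(uav\), and each has angle at most one. Two applications of \eqref{eq:mult} give
\[
\E[N(uav)\mid u,v]\ge V^{(k)}(u)\;\E[V^{(j)}_1]\;V^{(j)}(v).
\]
Finally, \(\E[V_1^{(j)}]>0\), because a layer is linear and invertible on the nonempty open cone on which all its units are positive. This proves (P3).
\end{proof}

\begin{remark}[A supermultiplicative formula]
For isotropic layers, \eqref{eq:mult} shows that inserting a Haar rotation between \(u\) and \(v\) gives a word whose \(V^{(k)}\) has conditional mean \(V^{(k)}(u)V^{(k)}(v)\). By Jensen's inequality, \(\E[(V_n^{(k)})^q]\) is supermultiplicative for \(q\ge1\). For such \(q\), Fekete's lemma and Theorem~\ref{thm:volume} give
\[
\max_{0\le k\le d}\ \sup_{n\ge1}\frac1n\log\E\big[(V_n^{(k)})^q\big]=\Lambda(q)=\inf_{n\ge1}\frac1n\log\E[N_n^q].
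\]
Thus networks of finite depth give convergent bounds on \(\Lambda(q)\) from both sides.
\end{remark}

\section{Proof of Theorem \ref{thm:counter} -- Two phases that can be joined only at certain depths}\label{sec:counter}

The construction has a cheap phase that doubles the count in each step and an expensive phase that quadruples it. The second coordinate acts as a clock. The clock allows the expensive phase to follow the cheap one profitably at some depths, but not at others. We first define the maps, and then estimate the upper tail along two sequences of depths.

\subsection{The two maps}

Let \(K:=[0,1]\times[0,4]\). Put \(T(u):=(\min\{2u,2-2u\})_+\) and \(\pi(u):=\min\{1,u_+\}\). For \(u,v,s\in[0,1]\), let
\[
[u,v]_s:=\max\{u-s,\ v+s-1,\ 0\}\in[0,1].
\]
This equals \(u\) for \(s=0\) and \(v\) for \(s=1\).

Let \(\mathcal T\) be the set of integers in \(\bigcup_{h\ge1}[(2h)!,(2h+1)!)\), and put \(\rho(j):=|\mathcal T\cap[0,j)|\). The map \(T\) sends both halves of \([0,1]\) onto \([0,1]\). So there is \(\theta\in[0,1]\) whose orbit \(\theta_t:=T^t(\theta)\) satisfies \(\theta_t\ge1/2\) for \(t\in\mathcal T\) and \(\theta_t\le1/2\) otherwise.

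In fact, \(\theta_t\le3/8\) for \(t\notin\mathcal T\). Indeed, for such \(t\), either \(t+1\notin\mathcal T\), or both \(t+1\) and \(t+2\) lie in \(\mathcal T\). In either case \(2\theta_t=\theta_{t+1}\le3/4\).

Define continuous piecewise-affine self-maps of \(K\) by
\begin{align*}
\Psi_0(x,y)&:=\big([x,T(x)]_{\pi(y-3)},\ 4\pi(y-2)\big),\\
\Psi_1(x,y)&:=\big([x,T^2(x)]_{\pi(8y-3)},\ T(y)+\theta\,\pi(y-1)\big).
\end{align*}
They have the following properties.
\begin{itemize}
\item[(i)] \(\Psi_0(x,4)=(T(x),4)\) and \(\Psi_1(x,4)=(T^2(x),\theta_0)\).
\item[(ii)] \(\Psi_1(x,\theta_t)\) equals \((T^2(x),\theta_{t+1})\) if \(t\in\mathcal T\), and \((x,\theta_{t+1})\) otherwise.
\item[(iii)] \(\Psi_1(K)\subseteq[0,1]^2\), and \(\Psi_0(x,y)=(x,0)\) for \(y\le2\). Both maps fix the line \(y=0\) pointwise.
\end{itemize}
Let \(B\ge4\) bound the affine-cover counts of both maps, and set \(\kappa:=\log2/\log B\). Choose \(p\in(0,1)\) so small that \(1-p>p^{\kappa/2}\). Each layer equals \(\Psi_1\) with probability \(p\), and \(\Psi_0\) otherwise.

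\subsection{Tail estimates along two sequences}

\begin{lemma}\label{lem:counter}
Let a word of length \(n\) begin with a maximal run of \(i\ge0\) letters \(\Psi_0\), followed by a maximal run of \(j\ge0\) letters \(\Psi_1\). Then
\[
L_n\le R_n\le(2n+1)\big(B^j+4B\,2^n4^{\rho(n)}\big).
\]
If \(i+j=n\) and \(j\ge1\), then \(L_n\ge2^i4^{\rho(j-1)}\).
\end{lemma}

\begin{proof}
By (i) and (ii), for \(j\ge1\) the map \(\Psi_1^j\circ\Psi_0^i\) acts on the line \(y=4\) by \(T^{i+2+2\rho(j-1)}\). This gives the lower bound. Restricting a cover to a segment gives \(L_n\le R_n\).

By (iii), the letters after the first \(i+j\) act affinely on the current image. So it suffices to cover \(K\) for \(\Psi_1^j\circ\Psi_0^i\). Classify \(y\) by the first time \(s\in\{0,\dots,i-1\}\) at which its orbit under the monotone map \(y\mapsto4\pi(y-2)\) lies outside \((2,3)\), and by the side on which it lies. Together with the class that has no such time, this gives at most \(2n+1\) horizontal strips.

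On a strip with no exit, or with an exit into \([0,2]\), the map \(\Psi_0^i\) is affine. There \(B^j\) polytopes suffice. On a strip with an exit into \([3,4]\) at time \(s\), the map \(\Psi_0^s\) is affine. The next letter has at most \(B\) pieces and sends the strip into the line \(y=4\). By (i) and (ii), the remaining letters act on this line by an iterate of \(T\) of order at most \(n+2+2\rho(n)\). There \(4B\,2^n4^{\rho(n)}\) polytopes suffice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let \(Y_n\) denote either \(n^{-1}\log R_n\) or \(n^{-1}\log L_n\). Put \(x_1:=(1+\kappa/8)\log2\) and \(x_2:=(1+\kappa/4)\log2\).

Along \(n=(2h)!\) we have \(\rho(n)=o(n)\). By Lemma~\ref{lem:counter}, for large \(n\) of this form, the event \(Y_n>x_1\) forces \(B^j\ge2^n\), that is, \(j\ge\kappa n\). Such a run of letters \(\Psi_1\) occurs with probability at most \(np^{\kappa n}\). Hence
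\[
\liminf_{n\to\infty}n^{-1}\log\Pp(Y_n>x_1)\le\kappa\log p .
\]

Along \(n=(2h+1)!\), take \(j:=\lfloor\kappa n/2\rfloor\) and \(i:=n-j\). Then \(\rho(j-1)=j-o(n)\), so this word has \(L_n\ge2^{(1+\kappa/2)n-o(n)}\). Its probability is at least \((1-p)^np^{\kappa n/2}\). Hence
\[
\limsup_{n\to\infty}n^{-1}\log\Pp(Y_n\ge x_2)\ge\log(1-p)+\tfrac\kappa2\log p>\kappa\log p .
\]

An LDP with a rate function \(I\) would give
\begin{align*}
\limsup_{n\to\infty}n^{-1}\log\Pp(Y_n\ge x_2)
&\le-\inf_{[x_2,\infty)}I\le-\inf_{(x_1,\infty)}I\\
&\le\liminf_{n\to\infty}n^{-1}\log\Pp(Y_n>x_1).
\end{align*}
This contradicts the two preceding estimates.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Buzzi}
J.~Buzzi. Intrinsic ergodicity of affine maps in \([0,1]^d\). \emph{Monatsh. Math.}, 124:97--118, 1997.

\bibitem{DZ}
A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

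\bibitem{Goujon}
A.~Goujon, A.~Etemadi, and M.~Unser. On the number of regions of piecewise linear neural networks. arXiv:2206.08615.

\bibitem{Gromov}
M.~Gromov. On the entropy of holomorphic maps. \emph{Enseign. Math.}, 49:217--235, 2003.

\bibitem{HR1}
B.~Hanin and D.~Rolnick. Complexity of linear regions in deep networks. In \emph{ICML}, 2019.

\bibitem{HR2}
B.~Hanin and D.~Rolnick. Deep ReLU networks have surprisingly few activation patterns. In \emph{NeurIPS}, 2019.

\bibitem{He}
K.~He, X.~Zhang, S.~Ren, and J.~Sun. Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. In \emph{ICCV}, 2015.

\bibitem{KiferYomdin}
Y.~Kifer and Y.~Yomdin. Volume growth and topological entropy for random transformations. In \emph{Dynamical Systems}, Lecture Notes in Math.\ 1342. Springer, 1988.

\bibitem{Kogler}
C.~Kogler, T.~Schwarz, and S.~Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949, 2026.

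\bibitem{Kozlovski}
O.~S. Kozlovski. An integral formula for topological entropy of \(C^\infty\) maps. \emph{Ergodic Theory Dynam. Systems}, 18:405--424, 1998.

\bibitem{KR}
B.~Kruglikov and M.~Rypdal. Entropy via multiplicity. arXiv:math/0505019.

\bibitem{Macci}
C.~Macci, B.~Pacchiarotti, K.~Papagiannouli, G.~L. Torrisi, and D.~Trevisan. Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations. arXiv:2601.18276, 2026.

\bibitem{Montufar}
G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio. On the number of linear regions of deep neural networks. In \emph{NeurIPS}, 2014.

\bibitem{OH}
R.~\"Ozkan and C.~Hirsch. Local large deviations for linear-region growth in random piecewise-linear networks. arXiv:2607.07014, 2026.

\bibitem{OH2}
R.~\"Ozkan and C.~Hirsch. Affine geometry of Gaussian ReLU networks via conditional Kac--Rice formulas. arXiv:2609.32695, 2026.

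\bibitem{Raghu}
M.~Raghu, B.~Poole, J.~Kleinberg, S.~Ganguli, and J.~Sohl-Dickstein. On the expressive power of deep neural networks. In \emph{ICML}, 2017.

\bibitem{Ruelle}
D.~Ruelle. An inequality for the entropy of differentiable maps. \emph{Bol. Soc. Brasil. Mat.}, 9:83--87, 1978.

\bibitem{SW}
R.~Schneider and W.~Weil. \emph{Stochastic and Integral Geometry}. Springer, 2008.

\bibitem{Sert}
C.~Sert. Large deviation principle for random matrix products. \emph{Ann. Probab.}, 47:1335--1377, 2019.

\bibitem{Telgarsky}
M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

\bibitem{Yomdin}
Y.~Yomdin. Volume growth and entropy. \emph{Israel J. Math.}, 57:285--300, 1987.

\end{thebibliography}

\end{document}
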